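# A DVORETZKY–KIEFER–WOLFOWITZ INEQUALITY AND LIMIT LAWS FOR MULTISTAGE STOCHASTIC LINEAR PROGRAMS WITH COMPLETE RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multistage stochastic linear programs with fixed matrices, complete recourse, bounded nonnegative costs, integrable right-hand sides, and stagewise independent data. We show that the subgradient distance of Römisch and Schultz passes through the dynamic programming recursion with a constant that depends only on the matrices. This leads to a distribution-free inequality of Dvoretzky–Kiefer–Wolfowitz type: the subdifferentials of all empirical cost-to-go functions converge at the rate $n^{-1/2}$, uniformly over all states and with sub-Gaussian tails. For integer matrices with bounded dimensions and entries, the constant is at most doubly exponential in the number of stages, and in the worst case no estimator avoids such growth. One second-order cone constraint in a three-stage model can destroy the uniform convergence.

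If the first random right-hand side has a density given the costs, and the intermediate stages have nonempty bounded solution sets, we also obtain a central limit theorem for the gradient of the expected recourse function. If, moreover, the first stage is a convex quadratic program and that function has a positive definite second-order expansion at the optimum, we determine the asymptotic distribution of the first-stage solution sets. Optimal decisions need not be unique at any stage.

**Key words.** multistage stochastic programs, subgradient distance, empirical distributions, sample complexity, random closed sets

**AMS subject classifications.** 90C15, 90C31, 60F05

## 1. Introduction.

This paper is concerned with the estimation of marginal costs and optimal decisions in the program

$$P(\mu)\qquad \min\{g(x)+Q_\mu(Ax):x\in C\}.\tag{1.1}$$

Here $Q_\mu=Q_1^\mu$ is obtained from $Q^\mu_{T+1}=0$ by the recursion

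$$V_t^\mu(y,q)=\inf\{q\cdot x+Q^\mu_{t+1}(A_{t+1}x):W_tx=y,\ x\ge0\},\tag{1.2}$$

$$Q_t^\mu(\zeta)=\int V^\mu_t(z-\zeta,q)\,\mu_t(dz,dq),\qquad t=T,\dots,1.\tag{1.3}$$

The function $g$ is convex quadratic, $C$ is a nonempty convex polyhedron, and $A=A_1,A_2,\dots,A_T$ and $W_t\in\mathbb R^{s_t\times m_t}$ are fixed matrices. The right-hand sides and costs $(z_t,q_t)$ are independent across stages, with laws $\mu=(\mu_1,\dots,\mu_T)$. We write $\psi(\mu)$ for the solution set of (1.1), $d_H$ for the Hausdorff distance, and $\operatorname{Lip}f$ for the least Lipschitz constant of $f$ on the whole space.

For $T=1$ and fixed costs, this is the model of Römisch and Schultz [18]. Building on Shapiro [20], they measured perturbations of $\mu$ by the subgradients of $Q_\nu-Q_\mu$. Under strong convexity they proved that $\psi$ is Hausdorff Lipschitz in this distance. They then bounded the distance by Kolmogorov–Smirnov distances, one for each basis of the recourse matrix, and so transferred the classical theory of empirical distribution functions to solution sets. They also raised the question of the asymptotic distribution of the random sets $n^{1/2}(\psi(\mu_n)-x)$, where $\mu_n$ is empirical.

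Two obstacles arise when $T\ge2$. First, the integrand in (1.3) need not be piecewise linear, or even semialgebraic. For general random convex functions, subdifferentials obey no uniform law of large numbers [24]. Second, the integrand is itself estimated, and minimization can turn a small error in slope into a large one. The following example shows this for a model just outside the class (1.1)–(1.3).

*Example 1.1.* Let $z=\pm1$ with equal probabilities, and consider the cost-to-go function

$$V(y)=\min_{u\in\mathbb R}\Big\{\big(\sqrt{y_1^2+u^2}-y_2\big)^++\mathbb E|z-u|\Big\}=1+(|y_1|-y_2)^+$$

of a three-stage model with one second-order cone constraint. Let $V^n$ be its empirical version and $p_n$ the sample mean of $z$. At $y=(1,1)$ the empirical objective equals $\sqrt{1+u^2}-p_nu$ for $|u|\le1$. If $p_n\ne0$, it has a minimizer $u\ne0$. Fixing this $u$ gives a majorant of $V^n$ that is smooth near $(1,1)$ and exact there. Hence the convex function $V^n$ is differentiable at $(1,1)$. But $\partial V(1,1)$ is a segment of length $\sqrt2$. Thus $\operatorname{Lip}(V^n-V)\ge1/\sqrt2$ with probability tending to one.

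For linear recourse, both obstacles can be overcome. Under the basic assumptions (A1)–(A3) of §2, we prove that

$$\mathbf P\Big(\max_t\ \sup_\zeta\ d_H\big(\partial Q_t^{\mu_n}(\zeta),\partial Q_t^\mu(\zeta)\big)\ge\varepsilon\Big)\le2\exp(-n\varepsilon^2/L^2)\tag{1.4}$$

for all $\mu$, $n$ and $\varepsilon>0$, where $L$ depends only on the matrices (Theorem 3.2). No density, smoothness, or growth condition is required. For integer matrices with bounded dimensions and entries, $2^{2^{O(T)}}\varepsilon^{-2}$ samples therefore suffice at any fixed confidence level. Theorem 3.6 shows that $2^{2^{T-1}}\varepsilon^{-2}/24$ samples can be necessary, whatever estimator is used.

The estimate behind (1.4) also supplies the compactness needed for limit laws. Under the further assumptions (A4) and (A5) of §4, we obtain a central limit theorem for $\nabla Q_{\mu_n}$ (Theorem 4.1). Under an additional second-order condition, we answer the question of [18] on random solution sets for any number of stages (Theorem 4.2).

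For two-stage models, expansions of solution sets are due to Dentcheva and Römisch [5]; see also Pflug [13] for limit programs. For multistage models, the Lipschitz estimates in [7], [14], the sample bounds in [21], and the central limit theorems in [11], [22] concern objective values. Closer to (1.4) are [3], [10], which control derivatives of cost-to-go functions in inventory models with a scalar state, and [23], which uses approximate subgradients to obtain nearly optimal values. Tian and Royset [25] prove the rate $n^{-1/2}$ in the Lipschitz seminorm for a fixed integrand under a definability condition. Our integrands need not be semialgebraic, and Example 1.1 shows that semialgebraic data do not suffice for nested estimates.

Our main tool is cone superadditivity, which comes from Murota, Saito, and Weismantel [12]; see also [9]. The idea that multistage linear models have a finite structure independent of the scenario tree appears in work on test sets and proximity [1], [4], on assemble-to-order systems [16], and on random costs [6]. Here such a structure is used to control the propagation of slope errors and the metric entropy of subgradients.

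## 2. Stability.

We assume throughout that, for all $t$ and all distributions under consideration,

(A1) $\{W_tx:x\ge0\}=\mathbb R^{s_t}$ (complete recourse),

(A2) $q\in[0,1]^{m_t}$ for $\mu_t$-almost all $(z,q)$,

(A3) $\int\|z\|\,\mu_t(dz,dq)<\infty$.

For fixed costs, (A2) is a normalization of dual feasibility: one passes to reduced costs and rescales. Our version of the subgradient distance is

$$d(\mu,\nu)=\max_{1\le t\le T}\operatorname{Lip}(Q_t^\nu-Q_t^\mu).\tag{2.1}$$

It dominates the distance of [18]. Directional derivatives are the support functions of subdifferentials, so it also dominates $d_H(\partial Q_t^\nu(\zeta),\partial Q_t^\mu(\zeta))$ for every $t$ and $\zeta$.

A *frame* in $\mathbb R^k$ is a finite spanning set $\mathcal A$ of nonzero vectors. Vectors $r,v$ are *$\mathcal A$-compatible* if $(a\cdot r)(a\cdot v)\ge0$ for all $a\in\mathcal A$. The hyperplanes $a^\perp$ divide $\mathbb R^k$ into finitely many closed, pointed, full-dimensional cones, called *chambers*. Any two vectors of one chamber are compatible. A function $f:\mathbb R^k\to(-\infty,\infty]$ is *$\mathcal A$-superadditive* if

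$$f(x+r)+f(x+v)\le f(x)+f(x+r+v)\tag{2.2}$$

for all $x$ and all compatible $r,v$.

This property is preserved by enlarging $\mathcal A$, by sums and mixtures, by translations, and by the reflection $x\mapsto-x$. In particular, mollification preserves it. If $M$ is a matrix, then $f\circ M$ is superadditive for every frame containing the nonzero vectors of $M^\top\mathcal A$. Linear functions are superadditive. So is $\varphi(a\cdot x)$ whenever $a\in\mathcal A$ and $\varphi:\mathbb R\to(-\infty,\infty]$ is convex. Consequently, convex quadratic functions and indicator functions of polyhedra are superadditive for suitable frames.

The first lemma is a form of the basis decomposition of parametric linear programming [27].

**LEMMA 2.1.** *Let $\mathcal A$ be a frame in $\mathbb R^k$ and let $W\in\mathbb R^{s\times k}$ have rank $s$. There are a frame $\mathcal A'$ in $\mathbb R^s$ and a constant $\chi$ with the following property. If $Ww=r'+v'$ with $r',v'$ $\mathcal A'$-compatible, then $w=r+v$ with $r,v$ $\mathcal A$-compatible and*

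$$Wr=r',\qquad Wv=v',\qquad\|r\|\le\chi\|r'\|.$$

*Proof.* For each chamber, let $G$ be a matrix whose columns generate its extreme rays. Then $WG$ has rank $s$. Consider all nonsingular $s\times s$ submatrices $B_J=WG_J$, over all chambers. Let $\mathcal A'$ consist of the rows of their adjugates, and put $\chi=\max\|G_JB_J^{-1}\|$.

Choose a chamber containing $w$ and write $w=G\lambda$ with $\lambda\ge0$. The vector $\lambda$ lies in the polyhedron $\{\lambda\ge0:WG\lambda=r'+v'\}$. It is therefore a convex combination of basic feasible solutions plus a recession direction. Thus

$$w=\sum_J\theta_JG_JB_J^{-1}(r'+v')+G\lambda^0,$$

where $\theta_J\ge0$, $\sum\theta_J=1$, $B_J^{-1}(r'+v')\ge0$, $\lambda^0\ge0$, and $WG\lambda^0=0$.

By compatibility, corresponding components of $B_J^{-1}r'$ and $B_J^{-1}v'$ do not have opposite signs. Their sums are nonnegative, so both vectors are nonnegative. Hence $r=\sum\theta_JG_JB_J^{-1}r'$ and $v=w-r$ lie in the chosen chamber and have the required properties. □

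For a function $f$ on $\mathbb R^k$, put $(Wf)(y)=\inf\{f(x):Wx=y\}$.

**LEMMA 2.2.** *In the setting of Lemma 2.1, let $f$ be $\mathcal A$-superadditive.*

(a) *If $Wf$ is finite, it is $\mathcal A'$-superadditive.*

(b) *If $e$ is Lipschitz and both $Wf$ and $W(f+e)$ are finite, then*
$$\operatorname{Lip}\big(W(f+e)-Wf\big)\le\chi\operatorname{Lip}e.$$

(c) *Let $f$ be lower semicontinuous and $y,y'\in W(\operatorname{dom}f)$. If $x$ attains $(Wf)(y)$, then $(Wf)(y')$ is attained within distance $\chi\|y'-y\|$ of $x$.*

*Proof.* (a) Let $r',v'$ be compatible, $Wx=y$, and $Wx'=y+r'+v'$. Split $x'-x=r+v$ by Lemma 2.1. Then

$$(Wf)(y+r')+(Wf)(y+v')\le f(x+r)+f(x+v)\le f(x)+f(x').$$

Now take the infimum over $x$ and $x'$.

For (b) and (c), let $Wx=y$ and $Wx'=y'$. Lemma 2.1 with $r'=y'-y$ and $v'=0$ gives a vector $r$ such that $W(x+r)=y'$, $\|r\|\le\chi\|y'-y\|$, and

$$f(x+r)+(Wf)(y)\le f(x)+f(x').\tag{2.3}$$

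Add the inequality $e(x+r)\le e(x)+\|r\|\operatorname{Lip}e$ and take infima. This gives

$$W(f+e)(y')+(Wf)(y)\le W(f+e)(y)+(Wf)(y')+\chi\|y'-y\|\operatorname{Lip}e,$$

which proves (b). In (c), inequality (2.3) reads $f(x+r)\le f(x')$. The minimization at $y'$ can therefore be restricted to the stated compact ball. □

The next lemma says that the gradient increments of different superadditive functions cannot cancel.

**LEMMA 2.3.** *For each frame $\mathcal A$ there is a constant $\kappa\ge1$ with the following property. For every $w$ there is a vector $b$, $\|b\|\le\kappa$, such that*

$$\|\nabla f(x+\tau w)-\nabla f(x)\|\le b\cdot\big(\nabla f(x+\tau w)-\nabla f(x)\big)\tag{2.4}$$

*for all $x$, all $\tau\ge0$, and all differentiable $\mathcal A$-superadditive $f$. In particular, any such functions $f_1,\dots,f_n$ satisfy*

$$\sum_i\|\nabla f_i(y)-\nabla f_i(x)\|\le\kappa\Big\|\sum_i\big(\nabla f_i(y)-\nabla f_i(x)\big)\Big\|.\tag{2.5}$$

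*Proof.* In each chamber choose a closed ball of radius one, and let $\kappa$ bound the norms of the centers. Let $b$ be the center chosen in a chamber containing $w$, and put $p=\nabla f(x+\tau w)-\nabla f(x)$. For $r$ in that chamber, apply (2.2) to $\eta r$ and $\tau w$, divide by $\eta$, and let $\eta\downarrow0$. We obtain $r\cdot p\ge0$. If $p\neq0$, the choice $r=b-p/\|p\|$ proves (2.4). Summation gives (2.5). □

**PROPOSITION 2.4.** *There are frames $\mathcal A_t$ and constants $K,\chi\ge1$, depending only on the matrices, such that the following holds for all $\mu$, $t$, and $q\in[0,1]^{m_t}$.*

(a) *The functions $V_t^\mu(\cdot,q)$ and $Q_t^\mu$ are finite, nonnegative, convex, $K$-Lipschitz, and $\mathcal A_t$-superadditive.*

(b) *Let $t<T$, and let $e$ be Lipschitz with $Q^\mu_{t+1}+e$ bounded below. Replacing $Q^\mu_{t+1}$ by $Q^\mu_{t+1}+e$ in (1.2) changes $V_t^\mu(\cdot,q)$ by a function with Lipschitz constant at most $\chi\operatorname{Lip}e$.*

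*Proof.* We use backward induction. By (A1), every $y$ equals $W_tx$ for a basic solution $x\ge0$, and $\|x\|\le h_t\|y\|$ with $h_t$ depending only on $W_t$. Adding such solutions to feasible points shows that $V_t^\mu(\cdot,q)$ is finite and

$$\operatorname{Lip}V_t^\mu(\cdot,q)\le h_t\big(\sqrt{m_t}+\operatorname{Lip}(Q^\mu_{t+1}\circ A_{t+1})\big).$$

Convexity is standard, and $0\le V_t^\mu(y,q)$ and $V_t^\mu(0,q)\le Q_{t+1}^\mu(0)$. The function is upper semicontinuous in $q$. Hence (1.3) is well defined by (A3).

Consider the objective in (1.2) plus the indicator of $\{x\ge0\}$. It is superadditive for the frame formed by the coordinate vectors and, if $t<T$, the nonzero vectors of $A_{t+1}^\top\mathcal A_{t+1}$. This frame depends on neither $q$ nor $\mu$. Lemma 2.2 now supplies $\mathcal A_t$ and proves (b). The properties in (a) pass to the integral (1.3). □

The error made at stage $t$ alone, with the unperturbed integrand, is

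$$\delta_t(\mu,\nu)=\operatorname{Lip}\Big(\int V_t^\mu(z-\cdot,q)\,(\nu_t-\mu_t)(dz,dq)\Big).$$

**THEOREM 2.5.** *Under (A1)–(A3),*

$$d(\mu,\nu)\le\chi^{T-1}\sum_{t=1}^T\delta_t(\mu,\nu).$$

*Moreover, $\operatorname{Lip}(V_t^\nu(\cdot,q)-V_t^\mu(\cdot,q))\le\chi\,d(\mu,\nu)$ for all $t$ and $q\in[0,1]^{m_t}$.*

*Proof.* We have

$$Q_t^\nu-Q_t^\mu=\int V_t^\mu(z-\cdot,q)\,d(\nu_t-\mu_t)+\int(V_t^\nu-V_t^\mu)(z-\cdot,q)\,d\nu_t.\tag{2.6}$$

Proposition 2.4(b) gives the second assertion and the recursion

$$\operatorname{Lip}(Q_t^\nu-Q_t^\mu)\le\delta_t(\mu,\nu)+\chi\operatorname{Lip}(Q_{t+1}^\nu-Q_{t+1}^\mu).$$

Iterating it proves the first assertion. □

For simple recourse, [18, Proposition 2.15] gives a bound in terms of one-dimensional distribution functions. If the components are independent, a bound of this kind holds for every complete recourse structure and every $T$.

**COROLLARY 2.6.** *Suppose that the costs are fixed and that the components $z_{tj}$ are independent under both $\mu$ and $\nu$. Denote their distribution functions by $F^\mu_{tj}$ and $F^\nu_{tj}$. Then*

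$$d(\mu,\nu)\le L\sum_{t,j}\|F^\mu_{tj}-F^\nu_{tj}\|_\infty,$$

*where $L$ depends only on the matrices.*

*Proof.* Let $f$ be a mollification of $V_t^\mu(\cdot,q_t)$. By (2.4), the total variation of $\nabla f$ along any line is at most $2\kappa K$. Replace the factors of $\mu_t$ by those of $\nu_t$ one at a time, and integrate by parts in the coordinate being replaced. This gives

$$\Big\|\int\nabla f(z-\zeta)\,d(\nu_t-\mu_t)\Big\|\le2\kappa K\sum_j\|F^\mu_{tj}-F^\nu_{tj}\|_\infty.$$

Lipschitz bounds survive pointwise limits, so the same bound holds for $\delta_t$. Apply Theorem 2.5. □

We turn to solution sets. Suppose that $\psi(\mu)\ne\emptyset$. For $\zeta\in A(C)$, let $\pi(\zeta)$ and $\bar X(\zeta)$ be the value and the solution set of $\min\{g(x):Ax=\zeta,\ x\in C\}$. Apply Lemma 2.2(c) to $g$ plus the indicator of $C$, regarding $A$ as a map onto its range. All the sets $\bar X(\zeta)$ are then nonempty, and

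$$d_H(\bar X(\zeta),\bar X(\zeta'))\le L_0\|\zeta-\zeta'\|\qquad(\zeta,\zeta'\in A(C)).\tag{2.7}$$

This estimate is known [8]. It shows that the convex function $\pi$ is continuous on the polyhedron $A(C)$. Also,

$$\psi(\nu)=\bar X(Y(\nu)),\qquad Y(\nu)=\operatorname{argmin}_{A(C)}(\pi+Q_\nu).\tag{2.8}$$

The argument of [18, Theorem 2.4] now carries over.

**PROPOSITION 2.7.** *Let $\psi(\mu)\ne\emptyset$, and let $Q_\mu$ be strongly convex near some $\bar\zeta\in A(\psi(\mu))$. Then there are $\alpha,\varrho>0$ such that $d(\mu,\nu)<\alpha\varrho$ implies $\psi(\nu)\neq\emptyset$ and*

$$d_H(\psi(\mu),\psi(\nu))\le(L_0/\alpha)\,d(\mu,\nu).$$

*Proof.* Put $r=\|\zeta-\bar\zeta\|$. Local strong convexity and global convexity give $\alpha,\varrho>0$ with

$$(\pi+Q_\mu)(\zeta)-(\pi+Q_\mu)(\bar\zeta)\ge\alpha r\min\{r,\varrho\}\qquad(\zeta\in A(C)).$$

Replacing $\mu$ by $\nu$ lowers the left-hand side by at most $r\,d(\mu,\nu)$. It therefore stays positive for $r>d(\mu,\nu)/\alpha$. Hence $Y(\nu)$ is nonempty and lies within this distance of $\bar\zeta$. Apply (2.7) and (2.8). □

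*Remark 2.8 (size of the constants).* Suppose that all $A_t,W_t$ have at most $N\ge2$ rows and columns, and integer entries of modulus at most $\Delta\ge1$. Say that a frame has height $H\ge N\Delta$ if it consists of integer vectors of norm at most $H$.

By Cramer's rule and Hadamard's inequality, its extreme rays have integer generators of norm at most $H^N$. In Lemma 2.1 the frame $\mathcal A'$ therefore has height $H^{N(N+1)}$. Since $|\det B_J|\ge1$, the constant of that lemma is at most $H^{(N+1)^2}$. Multiplication by $A_t^\top$ costs one more factor $H$, so each stage raises the height to a power of at most $(N+1)^2$.

In Lemma 2.3 we may take for $b$ the sum of $k$ linearly independent integer generators of the chamber, multiplied by $H$. This gives $\kappa\le H^{N+2}$. Finally, $h_t\le(N\Delta)^{N+1}$. Hence $K$, $\chi^T$, and the constants $\kappa$ of all the frames $\mathcal A_t$ are at most $(N\Delta)^{N^{cT}}$, with an absolute constant $c$.

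## 3. Applications to empirical measures.

Draw $n$ independent copies of the data process. Let $\mu_{t,n}$ be the empirical measure at stage $t$, and put $\mu_n=(\mu_{1,n},\dots,\mu_{T,n})$. Lipschitz constants are suprema of countably many difference quotients and are therefore measurable.

We use symmetrization and Dudley's entropy bound [26, §§2.2–2.3]. We also use the bounded differences inequality [2, §6.1]: if changing one of $n$ independent variables changes a function $S$ of them by at most $2K$, then

$$\mathbb E\,e^{\lambda(S-\mathbb ES)}\le e^{\lambda^2nK^2/2}\qquad(\lambda>0).\tag{3.1}$$

**LEMMA 3.1.** *Let $f_1,f_2,\dots$ be independent, identically distributed, pointwise integrable random functions on $\mathbb R^s$ that are $K$-Lipschitz and $\mathcal A$-superadditive. Put $S_n=\operatorname{Lip}\sum_{i\le n}(f_i-\mathbb Ef_i)$. Then, with an absolute constant $c_0$ and for all $u>0$,*

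$$\mathbb ES_n\le c_0K\sqrt{ns\log(3\kappa)},\qquad\mathbf P\Big(\max_{k\le n}S_k\ge\mathbb ES_n+u\Big)\le e^{-u^2/(2nK^2)}.$$

*Proof.* Symmetrization of the difference quotients gives $\mathbb ES_n\le2\,\mathbb E\operatorname{Lip}\sum\epsilon_if_i$, with independent random signs $\epsilon_i$. Condition on the $f_i$. Since $\operatorname{Lip}$ is lower semicontinuous under pointwise convergence, mollification reduces the estimate to smooth $f_i$. Then

$$\operatorname{Lip}\sum_i\epsilon_if_i=\sup_{x,\ \|w\|=1}\sum_i\epsilon_i\theta_i(x,w),\qquad\theta_i(x,w)=w\cdot\nabla f_i(x).$$

Write $\|\theta\|_n^2=n^{-1}\sum\theta_i^2$ and $\bar f=n^{-1}\sum f_i$. Each gradient increment has norm at most $2K$, so (2.5) yields

$$\|\theta(x,w)-\theta(x',w')\|_n\le K\|w-w'\|+\big(2K\kappa\,\|\nabla\bar f(x)-\nabla\bar f(x')\|\big)^{1/2}.$$

Thus the single vector $\nabla\bar f(x)$, which lies in a ball of radius $K$ in $\mathbb R^s$, controls all $n$ gradients at $x$.

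For $0<\tau\le1$, take a $\tau/2$-net of the unit sphere and a $\tau^2K/(8\kappa)$-net of the range of $\nabla\bar f$. The usual volume estimate shows that the vectors $\theta(x,w)$ are covered by at most

$$(1+4/\tau)^s(1+16\kappa/\tau^2)^s\le(85\kappa/\tau^3)^s$$

balls of $\|\cdot\|_n$-radius $\tau K$. By Dudley's bound, the conditional expectation is at most an absolute constant times

$$K\sqrt n\int_0^1\sqrt{s\log(85\kappa/\tau^3)}\,d\tau.$$

This proves the first assertion.

As a countable supremum of martingales, $(S_k)$ is a submartingale. Changing one $f_i$ changes $S_n$ by at most $2K$. Doob's inequality for $e^{\lambda S_k}$ and (3.1), with $\lambda=u/(nK^2)$, prove the second assertion. □

**THEOREM 3.2.** *Under (A1)–(A3) there is a constant $L$, depending only on the matrices $A_t,W_t$, such that*

$$\mathbf P\big(d(\mu,\mu_n)\ge\varepsilon\big)\le2\exp(-n\varepsilon^2/L^2)\tag{3.2}$$

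*for all $\mu$, all $n\ge1$, and all $\varepsilon>0$. Furthermore,*

$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{1/2}d(\mu,\mu_n)\le L\quad\text{almost surely}.\tag{3.3}$$

*For integer matrices as in Remark 2.8, one can take $L\le(N\Delta)^{N^{cT}}$ with an absolute constant $c$.*

*Proof.* By Proposition 2.4, Lemma 3.1 applies to the random functions $V_t^\mu(z_t-\cdot,q_t)$, and $S_n=n\delta_t(\mu,\mu_n)$. Let $c_1\sqrt n$ be the largest of the resulting bounds for $\mathbb ES_n$. Theorem 2.5 gives

$$\mathbf P\big(\sqrt n\,d(\mu,\mu_n)\ge T\chi^{T-1}(c_1+u)\big)\le Te^{-u^2/(2K^2)}.$$

Let $L$ be a sufficiently large absolute multiple of $T\chi^{T-1}(c_1+K\sqrt{\log(2T)})$. If $n\varepsilon^2\le L^2\log2$, then (3.2) is trivial. Otherwise it follows by taking $u=\sqrt n\,\varepsilon/(2T\chi^{T-1})$.

For (3.3), use the maximal inequality of Lemma 3.1 with $n=2^j$ and $u=2K\sqrt{n\log j}$. The probabilities are at most $j^{-2}$, so the Borel–Cantelli lemma and Theorem 2.5 apply. The last assertion follows from Remark 2.8. □

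Proposition 2.7 now gives multistage counterparts of Propositions 3.1 and 3.2 of [18]. The Hausdorff distance to the empty set is understood to be infinite.

**COROLLARY 3.3.** *Under the assumptions of Proposition 2.7, there are $L',\varepsilon_0>0$ such that*

$$\mathbf P\big(d_H(\psi(\mu),\psi(\mu_n))\ge\varepsilon\big)\le2\exp(-n\varepsilon^2/L'^2)\qquad(n\ge1,\ 0<\varepsilon\le\varepsilon_0).$$

*Almost surely, $d_H(\psi(\mu),\psi(\mu_n))=O\big((n^{-1}\log\log n)^{1/2}\big)$.*

*Remark 3.4.* Theorem 3.2 also has consequences without strong convexity. The set $\partial_yV_t^\mu(y,q)$ consists of the optimal multipliers in (1.2). By Theorem 2.5, these sets of shadow prices are estimated to within $\chi\,d(\mu,\mu_n)$, simultaneously at all stages and states. Moreover, the optimality conditions show that every empirically optimal decision at stage $t<T$ solves the true problem (1.2) for a cost vector $q+A_{t+1}^\top p$ with $\|p\|\le d(\mu,\mu_n)$.

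*Remark 3.5.* The bound in expectation extends to dependent data under conditional sampling. Replace $\mu_t$ in (1.3) by the conditional law given the history. Proposition 2.4 then holds for almost every history, with the same frames and constants. Give each node at level $t-1$ of a scenario tree $n_t$ independent successors from this conditional law. By (2.6), the Lipschitz error at a node is at most its own sampling error plus $\chi$ times the average error at its successors. Applying Lemma 3.1 conditionally bounds the expected error at the root by $c_1\chi^{T-1}\sum_tn_t^{-1/2}$.

The doubly exponential dependence on $T$ is a property of the estimation problem itself.

**THEOREM 3.6.** *For every $T\ge2$ there is a model satisfying (A1)–(A3), with scalar first-stage decision, fixed costs, matrix entries in $\{0,\pm1,\pm2\}$, and dimensions bounded independently of $T$, that has the following property. For $0<\varepsilon\le1/4$ there are two distributions under which $x\mapsto Q_\mu(Ax)$ has a derivative in $[-1,1]$ at $0$. Any estimator based on $n$ sample paths that is within $\varepsilon$ of this derivative with probability at least $3/4$ under both distributions requires*

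$$n\ge\frac{2^{2^{T-1}}}{24\,\varepsilon^2}.$$

*Proof.* Free variables are represented as differences of nonnegative variables with zero cost. A cost term $(\ell-\sigma)^+$, with $\ell$ linear, is represented by a row $\ell-y^++y^-=\sigma$ with unit cost on $y^+$. Such rows have complete recourse. For $\sigma\ge0$, the term $(|\ell|-\sigma)^+$ is a sum of two terms of this kind.

Stages $1,\dots,T-1$ have free variables $a_t,b_t,c_t,u_t$. Stage 1 has no cost and imposes $c_1=x$ and $u_1=a_1$. Stage $t\in\{2,\dots,T-1\}$ imposes $u_t=u_{t-1}$, observes a fair coin $\sigma_t\in\{0,1\}$, and has the cost

$$\begin{aligned}&(|a_t-2a_{t-1}|-\sigma_t)^++(|c_t-2b_{t-1}|-\sigma_t)^+\\&\quad+(|a_t-2b_{t-1}|-1+\sigma_t)^++(|c_t-2c_{t-1}|-1+\sigma_t)^+.\end{aligned}$$

Stage $T$ observes $z=\pm1$ with mean $p$ and has the cost

$$\tfrac12|2c_{T-1}-a_{T-1}|+|z-u_{T-1}|.$$

Each equality constraint contains its own free variable, so (A1) holds.

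We first solve a relaxation. Omit the terms whose threshold equals one, and replace $\mathbb E|z-u|$ by its minorant $1-pu$, which is exact for $|u|\le1$. We claim that the expected cost after stage $t$, minimized over $b_t$, is

$$1-pu_t+|c_t-a_t/R_t|,\qquad R_{T-1}=2,\quad R_{t-1}=R_t^2.$$

This is clear for $t=T-1$. The expression is 1-Lipschitz in each of $a_t$ and $c_t$, so it is optimal at stage $t$ to make the two remaining penalties vanish. Averaging over $\sigma_t$ and minimizing over $b_{t-1}$ gives

$$\min_b\big\{|b-a_{t-1}/R_t|+|c_{t-1}-b/R_t|\big\}=|c_{t-1}-a_{t-1}/R_t^2|,$$

with the minimum at $b=a_{t-1}/R_t$. This proves the claim.

Put $R=R_1=2^{2^{T-2}}$. For $|p|R\le1$, the relaxed value is

$$\min_a\{1-pa+|x-a/R|\}=1-pRx,$$

attained at $a=Rx$. Along each of the finitely many scenarios, the decisions just found are linear in $x$. For small $|x|$ the omitted terms therefore vanish and $|u_t|\le1$. Hence $Q_\mu(Ax)=1-pRx$ near $0$.

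Take $p=\pm p_0$, where $p_0=2\varepsilon/R\le1/4$. The two derivatives are $\mp2\varepsilon$. An estimator as in the statement forces the two laws of the sample to have total variation distance at least $1/2$. By Pinsker's inequality, their relative entropy is then at least $1/2$. This entropy equals

$$np_0\log\frac{1+p_0}{1-p_0}\le3np_0^2.$$

Thus $n\ge1/(6p_0^2)=R^2/(24\varepsilon^2)$. □

## 4. Asymptotic distributions.

We now fix $\mu$ and omit the superscript $\mu$. A superscript $n$ refers to $\mu_n$. Let $X_t(y,q)$ be the solution set of (1.2). We add two assumptions:

(A4) the conditional law of $z_1$ given $q_1$ has a Lebesgue density almost surely;

(A5) for $t<T$ and $\mu_t$-almost all $q$, the set $X_t(y,q)$ is nonempty and bounded for every $y$.

Assumption (A5) holds if the costs are strictly positive. The laws $\mu_2,\dots,\mu_T$ may be discrete or singular.

The limit is described by a linearized recursion. Let $G_2,\dots,G_T$ be independent centered Gaussian processes, where $G_t$ has the covariance of $\zeta\mapsto V_t(z_t-\zeta,q_t)-V_t(z_t,q_t)$. The proof below shows that they have Lipschitz versions. Put $H_T=0$ and, for $t=T,\dots,2$,

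$$\begin{aligned}\Gamma_t(\zeta)&=G_t(\zeta)+\int[H_t(z-\zeta,q)-H_t(z,q)]\,d\mu_t,\\H_{t-1}(y,q)&=\min\{\Gamma_t(A_tx):x\in X_{t-1}(y,q)\}.\end{aligned}\tag{4.1}$$

For fixed $\zeta$, let $Z_0$ be an independent centered normal vector with the covariance of $\nabla V_1(z_1-\zeta,q_1)$, and set

$$Z(\zeta)=Z_0-\int\nabla H_1(z-\zeta,q)\,d\mu_1.\tag{4.2}$$

Gradients refer to the first argument.

**THEOREM 4.1.** *Assume (A1)–(A5) and fix $\zeta$. Then $Q_\mu$ is differentiable at $\zeta$, the same is true of $Q_{\mu_n}$ almost surely, and*

$$Z_n:=\sqrt n\,\big(\nabla Q_{\mu_n}(\zeta)-\nabla Q_\mu(\zeta)\big)\longrightarrow Z(\zeta)\quad\text{in distribution}.$$

*For every fixed $u$,*

$$n\big[(Q_{\mu_n}-Q_\mu)(\zeta+u/\sqrt n)-(Q_{\mu_n}-Q_\mu)(\zeta)\big]=Z_n\cdot u+o_{\mathbf P}(1).\tag{4.3}$$

*If the sets $A_{t+1}X_t(y,q)$ are singletons for all $t,y,q$ as in (A5), then $Z(\zeta)$ is centered normal.*

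*Proof.* Let $e_t^n$ be the function $\sqrt n(Q_t^n-Q_t)$ minus its value at $0$. Let $H_t^n$ be $\sqrt n$ times the change in $V_t$ caused by replacing $Q_{t+1}$ with $Q_{t+1}+e_{t+1}^n/\sqrt n$. Then $H_t^n$ differs from $\sqrt n(V_t^n-V_t)$ by a constant, and it depends only on the samples of stages later than $t$.

The Lipschitz constants of $e_t^n$ and $H_t^n(\cdot,q)$ are bounded by $\Lambda_n=\chi\sqrt n\,d(\mu,\mu_n)$. Theorem 3.2 gives

$$\sup_n\mathbb E\Lambda_n^2<\infty.\tag{4.4}$$

Spaces of continuous functions carry the topology of locally uniform convergence.

*Step 1: passage through a minimization.* Let $t<T$, and suppose that $e_{t+1}^n\to\Gamma_{t+1}$ in distribution. By (4.4), the pairs $(e_{t+1}^n,\operatorname{Lip}e_{t+1}^n)$ are tight. Given any subsequence, pass to a further one and use Skorokhod's representation. We may then assume that, almost surely, $e_{t+1}^n\to\Gamma_{t+1}$ with bounded Lipschitz constants.

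Fix $y$, and fix $q$ as in (A5). Testing the perturbed problem with points of $X_t(y,q)$ gives $\limsup H_t^n(y,q)\le H_t(y,q)$. The perturbed objectives are convex and converge locally uniformly. By (A5), they eventually have minimizers $x_n$, and these form a bounded sequence with cluster points in $X_t(y,q)$. Since $H_t^n(y,q)\ge e_{t+1}^n(A_{t+1}x_n)$, we conclude that

$$H_t^n(y,q)\to H_t(y,q).$$

This is the usual differentiation of an optimal value; cf. [19].

By Proposition 2.4(b), the Lipschitz constants of $H_t^n(\cdot,q)$ are bounded uniformly in $n$ and $q$. Dominated convergence therefore gives

$$\int[H_t^n(z-\cdot,q)-H_t^n(z,q)]\,d\mu_t\to\int[H_t(z-\cdot,q)-H_t(z,q)]\,d\mu_t\tag{4.5}$$

pointwise, and hence locally uniformly. The same bound shows that $H_t(\cdot,q)$ is Lipschitz and that $\nabla H_t^n(\cdot,q)\to\nabla H_t(\cdot,q)$ weakly* in $L^\infty$. For $t=1$, test against the conditional densities from (A4) and integrate over $q$. This yields

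$$\int\nabla H_1^n(z-\zeta,q)\,d\mu_1\to\int\nabla H_1(z-\zeta,q)\,d\mu_1.\tag{4.6}$$

The limit laws do not depend on the subsequence. Hence (4.5) and (4.6) hold in distribution for the original sequence.

*Step 2: induction over the stages.* By (2.6),

$$e_t^n=G_t^n+\int[H_t^n(z-\cdot,q)-H_t^n(z,q)]\,d\mu_{t,n},\tag{4.7}$$

where

$$G_t^n=\sqrt n\int[V_t(z-\cdot,q)-V_t(z,q)]\,d(\mu_{t,n}-\mu_t).$$

The finite-dimensional distributions of $G_t^n$ converge by the central limit theorem for bounded random vectors. Also, $G_t^n(0)=0$, and $\mathbb E\operatorname{Lip}G_t^n$ is bounded by Lemma 3.1. The Arzelà–Ascoli theorem gives tightness. Thus $G_t^n\to G_t$ in distribution, and $G_t$ has Lipschitz paths.

Consider the error made by replacing $\mu_{t,n}$ with $\mu_t$ in (4.7). Conditioning on the later stages shows that its second moment at a point $\zeta'$ is at most $\|\zeta'\|^2\mathbb E\Lambda_n^2/n$. Its Lipschitz constant is at most $2\Lambda_n$. It therefore tends to zero locally uniformly, in probability.

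After this replacement, the two terms in (4.7) are independent. Starting from $H_T^n=0$ and using (4.5), we obtain $e_t^n\to\Gamma_t$ in distribution for $t=T,\dots,2$. In particular, (4.6) holds.

*Step 3: the first recourse stage.* Finite convex functions are differentiable almost everywhere. Together with (A4) and the independence of $V_1^n$ and $\mu_{1,n}$, this proves the differentiability assertions. The same conditional variance estimate as above gives

$$Z_n=-\sqrt n\int\nabla V_1(z-\zeta,q)\,d(\mu_{1,n}-\mu_1)-\int\nabla H_1^n(z-\zeta,q)\,d\mu_1+o_{\mathbf P}(1).\tag{4.8}$$

The two integrals are independent. Hence $Z_n\to Z(\zeta)$ in distribution.

Write $D_nf(z,q)=\sqrt n\,[f(z-\zeta-u/\sqrt n,q)-f(z-\zeta,q)]$. The left-hand side of (4.3) equals

$$\sqrt n\int D_nV_1\,d(\mu_{1,n}-\mu_1)+\int D_nH_1^n\,d\mu_{1,n}.$$

In the first term, $D_nV_1\to-u\cdot\nabla V_1(z-\zeta,q)$ boundedly and $\mu_1$-almost everywhere. Substituting the limit causes an error whose variance tends to zero. In the second term, $|D_nH_1^n|\le\Lambda_n\|u\|$, so we may again replace $\mu_{1,n}$ by $\mu_1$. Finally,

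$$\int D_nH_1^n\,d\mu_1=-\int_0^1\!\!\int u\cdot\nabla H_1^n(z-\zeta-\tau u/\sqrt n,q)\,d\mu_1\,d\tau.$$

By (A4), translation of $\mu_1$ in the variable $z$ is continuous in total variation. Removing the shift therefore changes this expression by at most $\Lambda_n\,o(1)$. Comparison with (4.8) proves (4.3).

In the singleton case, the operations in (4.1) are linear. The process $\int[H_1(z-\cdot,q)-H_1(z,q)]\,d\mu_1$ is then centered Gaussian. So is its gradient, which is the second term in (4.2). □

For the solution sets, suppose that $\psi(\mu)\neq\emptyset$ and that, at some $\bar\zeta\in A(\psi(\mu))$,

$$Q_\mu(\bar\zeta+u)=Q_\mu(\bar\zeta)+\nabla Q_\mu(\bar\zeta)\cdot u+\tfrac12u^\top Mu+o(\|u\|^2),\qquad M\text{ positive definite}.\tag{4.9}$$

The function $Q_\mu\circ A$ is affine along segments in $\psi(\mu)$, so (4.9) implies $A(\psi(\mu))=\{\bar\zeta\}$. For $x\in\psi(\mu)$, let $\mathcal T$ be the tangent cone to $C$ at $x$, and put $c=\nabla g(x)+A^\top\nabla Q_\mu(\bar\zeta)$. Define

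$$\Psi_x(Z)=\operatorname{argmin}\big\{\tfrac12h^\top(\nabla^2g+A^\top MA)h+Z\cdot Ah:\ h\in\mathcal T,\ c\cdot h=0\big\}.\tag{4.10}$$

This convex quadratic program is feasible and bounded below, so it has solutions. Since $M$ is positive definite, they all have the same image $Ah=\bar u(Z)$.

For $u$ tangent to $A(C)$ at $\bar\zeta$, put

$$\beta(u)=\lim_{\tau\downarrow0}\tau^{-1}d_H\big(\bar X(\bar\zeta),\bar X(\bar\zeta+\tau u)\big).$$

The limit exists because the quotient is semialgebraic in $\tau$, hence monotone near zero, and is bounded by (2.7). The space of closed sets carries the topology of Painlevé–Kuratowski convergence.

**THEOREM 4.2.** *Assume (A1)–(A5), $\psi(\mu)\ne\emptyset$, and (4.9). Let $Z=Z(\bar\zeta)$. Then, for every $x\in\psi(\mu)$,*

$$\sqrt n\,(\psi(\mu_n)-x)\longrightarrow\Psi_x(Z)\quad\text{and}\quad\sqrt n\,d_H(\psi(\mu),\psi(\mu_n))\longrightarrow\beta(\bar u(Z))$$

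*in distribution.*

*Proof.* We begin with the convexity argument familiar from [15]. Put

$$U_n(u)=n\big[Q_{\mu_n}(\bar\zeta+u/\sqrt n)-Q_{\mu_n}(\bar\zeta)\big]-\sqrt n\,\nabla Q_\mu(\bar\zeta)\cdot u.$$

By Theorem 4.1 and (4.9), the finite-dimensional distributions of these convex functions converge to those of $U(u)=\frac12u^\top Mu+Z\cdot u$. Apply Skorokhod's representation to their values at rational points. By [17, Theorem 10.8], we may assume that $U_n\to U$ locally uniformly, almost surely. The rest of the proof is pathwise.

The set $\Psi^n=\sqrt n(\psi(\mu_n)-x)$ is the solution set of

$$\min\big\{\sqrt n\,c\cdot h+\tfrac12h^\top\nabla^2g\,h+U_n(Ah):\ h\in\sqrt n(C-x)\big\}.\tag{4.11}$$

By optimality of $x$, we have $c\cdot h\ge0$ on $\mathcal T$.

*Outer limit.* Let $h_n\in\Psi^n$ converge to $h$ along a subsequence. Since $C$ is polyhedral, each feasible point of (4.10) is feasible in (4.11) for large $n$. Comparison with $0$ gives $c\cdot h=0$. Comparison with an arbitrary feasible point of (4.10) then gives $h\in\Psi_x(Z)$.

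*Convergence of $A\Psi^n$.* On its feasible set, the objective in (4.11) is at least $U_n(Ah)$, and it vanishes at $0$. By convexity and the coercivity of $U$, the sets $\{U_n\le0\}$ eventually lie in a fixed ball. In view of (2.8), $\Psi^n$ is therefore eventually nonempty, and the sets $A\Psi^n$ are uniformly bounded.

Given $u_n\in A\Psi^n$, relations (2.7) and (2.8) provide $h_n\in\Psi^n$ with $Ah_n=u_n$ and $\|h_n\|\le L_0\|u_n\|$. All cluster points of $(h_n)$ lie in $\Psi_x(Z)$. With $\bar u=\bar u(Z)$, it follows that

$$\eta_n:=\sup\{\|u-\bar u\|:u\in A\Psi^n\}\to0.$$

*Inner limit.* Let $h\in\Psi_x(Z)$. We claim that

$$x+\tau h\in\bar X(\bar\zeta+\tau\bar u)\quad\text{for all small }\tau>0.\tag{4.12}$$

Let $\mathcal N$ be the normal cone to $\mathcal T$ at $h$. The optimality conditions for (4.10) give a vector $\lambda$ and a scalar $\gamma$ with

$$\nabla^2g\,h+A^\top\lambda+\gamma c\in-\mathcal N.$$

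Also $c\in-\mathcal N$, because $c\cdot h=0$ and $c$ is nonnegative on $\mathcal T$. For small $\tau>0$ we have $x+\tau h\in C$ and

$$\nabla g(x+\tau h)+A^\top(\nabla Q_\mu(\bar\zeta)+\tau\lambda)=(1-\tau\gamma)c+\tau(\nabla^2g\,h+A^\top\lambda+\gamma c)\in-\mathcal N.$$

Since $C-x\subset\mathcal T$, the cone $\mathcal N$ is contained in the normal cone to $C$ at $x+\tau h$. This proves (4.12).

By (2.7) and (2.8), for large $n$,

$$\sqrt n\,d_H\big(\psi(\mu_n),\bar X(\bar\zeta+\bar u/\sqrt n)\big)\le L_0\eta_n.\tag{4.13}$$

Together with (4.12), this gives $\operatorname{dist}(h,\Psi^n)\to0$, which proves the first assertion. The second follows from (4.13), the identity $\psi(\mu)=\bar X(\bar\zeta)$, and the definition of $\beta$. □

*Remark 4.3.* The assumptions can be verified without regularity of the later distributions. Suppose that all costs are strictly positive. Suppose also that $z_1$ is independent of $q_1$ and has a positive $C^1$ density $\rho$ with integrable gradient, for instance a nondegenerate normal density. Then (A4) and (A5) hold.

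The function $V=\mathbb EV_1(\cdot,q_1)$ is convex, Lipschitz, and coercive. Its second distributional derivative $\partial_u^2V$ is therefore a nonzero nonnegative measure for every $u\ne0$. Convolution with $\rho$ makes $Q_\mu$ twice continuously differentiable, and

$$u^\top\nabla^2Q_\mu(\zeta)u=\int\rho(y+\zeta)\,\partial_u^2V(dy)>0.$$

Corollary 3.3 and Theorem 4.2 then apply whenever $P(\mu)$ has a solution.
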